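# Matching the ideal partition of a discrete sequence: a sharp threshold on the size of the alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the distribution of $n$ independent letters by their frequencies on the segments of a partition. The known oracle inequalities over all partitions lose a factor $\log n$ with respect to the ideal partition. We compute the best possible factor when no letter has probability larger than $c/\log n$. It converges to $\max(1,x_c/2)$, where $x_c>1$ solves $x-1-\log x=2c$. The ideal partition can therefore be matched with a ratio tending to one if and only if $c\le(1-\log 2)/2$. For nearly equiprobable letters, this means an alphabet of at least $6.517\ldots\times\log n$ letters. The optimal factor is attained, without knowing $c$, by Mallows' criterion on a data-driven collection of partitions.

**Keywords:** Change-points – Model selection – Oracle inequality – Large alphabets

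## 1 Introduction

A genome is written with four letters, but sequences of amino acids, codons or words use much larger alphabets. We study how this affects their segmentation.

Lebarbier and Nédélec [9] select a partition by a penalized criterion. The risk of their estimator is within a factor of order $\log n$ of the risk on the ideal partition, and they expect this factor to be necessary. Durot, Lebarbier and Tocquet [7] remove the size of the alphabet from the constants, and prove a minimax lower bound over all piecewise constant distributions. The logarithm remains in the extensions to exponential families [5] and to kernels [2]. Akakpo [1] avoids it, but competes only with dyadic partitions. Wang, Zou and Yin [16] let the number of categories grow, with the aim of testing and locating changes.

Ratios tending to one are classical for Mallows' criterion on small collections of models [8], while on rich collections this criterion can fail [4]. The closest phenomenon to ours that we know occurs in group-sparse regression, where the logarithm disappears from the rate once the groups have logarithmic dimension [10]. That result concerns orders of magnitude. We ask a sharper question: *are there alphabets for which not knowing the ideal partition, among all $2^{n-1}$ of them, costs nothing?*

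Let $Y_1,\dots,Y_n$ be independent with values in $\{1,\dots,r\}$. Put $s(t,i)=P(Y_t=i)$ and $\|s\|_\infty=\max_{t,i}s(t,i)$. The risk of an estimator is $R(s,\tilde s)=\mathbb E\|s-\tilde s\|^2$, for the Euclidean norm of $\mathbb R^{nr}$. Let $\mathcal M_n$ be the set of all partitions of $\{1,\dots,n\}$ into intervals, and let $\hat s_m$ be given by the empirical frequencies on the segments of $m$. We determine the limit of

$$
\Pi(n,r,\tau)=\inf_{\tilde s}\ \sup_{\|s\|_\infty\le\tau}\ \frac{R(s,\tilde s)}{\inf_{m\in\mathcal M_n}R(s,\hat s_m)}
$$

when $\tau$ is of order $1/\log n$. The outer infimum is over all estimators.

Section 2 states the results and describes the procedure. Section 3 recalls some classical inequalities. The estimates concerning a single segment are proved in Section 4, and the risk bounds in Section 5.

## 2 Model selection procedure

### 2.1 Notation and collection of estimators

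We write $(a,b]=\{a+1,\dots,b\}$ and call $a,b$ the endpoints of this interval. Let $X_t\in\mathbb R^r$ be the indicator vector of $Y_t$, and put $s_t=s(t,\cdot)$ and $\xi_t=X_t-s_t$. For an interval $J$, let $\hat s_J$ and $\bar s_J$ be the averages of $X_t$ and $s_t$ over $J$, and

$$
B_J=\sum_{t\in J}\|s_t-\bar s_J\|^2,\qquad \chi_J^2=|J|\,\|\hat s_J-\bar s_J\|^2,\qquad \Lambda_J=\sum_{t\in J}\langle\xi_t,s_t-\bar s_J\rangle .
$$

The functions $\hat s_m$ and $\bar s_m$ equal $\hat s_J$ and $\bar s_J$ on each $J\in m$. We set

$$
F(m)=\|s-\bar s_m\|^2+|m| .
$$

### 2.2 The risk on a given partition

The loss decomposes as $\|s-\hat s_m\|^2=\sum_{J\in m}(B_J+\chi^2_J)$. When all letters are rare, each $\chi_J^2$ is typically close to one.

**Proposition 2.1.** *Assume $\|s\|_\infty\le\tau\le1$. Let $J$ be an interval, $y>0$ and $0<\varepsilon\le 1$.*

1. *We have $1-\tau\le\mathbb E\chi^2_J\le1$. Hence $(1-\tau)F(m)\le R(s,\hat s_m)\le F(m)$.*
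2. *We have $\mathbb E|\chi_J^2-1|\le4\sqrt\tau$ and $P(\chi_J\ge1+y)\le e^{-y^2}$.*
3. *If $y\le1$, then for an absolute constant $C$,*
$$P\left(|\chi_J-1|\ge4\sqrt\tau+y\right)\le C\exp\left(-\frac{y^2}{C(\tau+|J|^{-1/2})}\right).$$
4. *We have $P(|\Lambda_J|\ge\varepsilon B_J+y)\le2e^{-\varepsilon y/\tau}$.*

The proof is in Section 4.1.

### 2.3 Model selection

#### 2.3.1 The main theorem

For $c>0$, let $x_c>1$ solve $x-1-\log x=2c$, and define

$$
\kappa(c)=\max\left(1,\frac{x_c}2\right),\qquad c_*=\frac{1-\log2}{2}.
$$

The function $\kappa$ is $2$-Lipschitz, and $\kappa(c)=1$ exactly when $c\le c_*$.

**Theorem 2.2.**

1. *There is a partition $\hat m$, depending only on the observations, with the following property. For every $c_0<\infty$, uniformly over all $r$ and all $s$ such that $\|s\|_\infty\log n\le c_0$,*
$$
R(s,\hat s_{\hat m})\le(1+o(1))\inf_{m\in\mathcal M_n}\left\{\|s-\bar s_m\|^2+\kappa\big(\|s\|_\infty\log n\big)\,|m|\right\}.\tag{2.1}
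$$
2. *If $\tau_n\log n\to c\in(0,\infty)$ and $r_n\ge1+1/\tau_n$, then*
$$
\lim_{n\to\infty}\Pi(n,r_n,\tau_n)=\kappa(c).
$$

The choice $\tau_n=1/(r_n-1)$ answers the question of the introduction.

**Corollary 2.3.** *Let $r_n/\log n\to a\in(0,\infty)$. There is an estimator whose risk is at most $1+o(1)$ times the ideal one, uniformly over $\|s\|_\infty\le1/(r_n-1)$, if and only if*
$$a\ge\frac{2}{1-\log2}=6.517\ldots$$

**Remark 1.** The value of $\kappa$ can be understood as follows. With $d=(\log n)/c$ equiprobable letters, $\chi_J^2$ behaves on long segments like a chi-square variable with $d$ degrees of freedom, divided by $d$. The largest of $n^{1-o(1)}$ such variables is close to $x_c$. A segment whose squared distance to its surroundings is below $x_c-1$ therefore looks like noise. Insert such a segment at a change-point that is too weak to be located precisely. The oracle pays $2$ for the inserted segment and the next one, whereas an estimator pays $(x_c-1)+1$.

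The usual penalized estimators are far from this performance, whatever their calibration.

**Proposition 2.4.** *Under the assumptions of part 2 of Theorem 2.2, let $\tilde m$ minimize $\|X-\hat s_m\|^2+\mathrm{pen}_n(|m|)$ over $\mathcal M_n$, where $\mathrm{pen}_n$ is deterministic and nondecreasing. For an absolute constant $C$ and $n$ large,*
$$
\sup_{\|s\|_\infty\le\tau_n}\frac{R(s,\hat s_{\tilde m})}{\inf_mR(s,\hat s_m)}\ge\frac{\log n}{C\log\log n}.
$$

#### 2.3.2 Choice of the collection

As in the hybrid procedure of [1], we first list possible change-points and then select among them. Here both steps use the whole sample.

Fix $c_0\ge1$ and a small $\varepsilon>0$. Put
$$L=\log n,\qquad K=\lceil L^6\rceil,\qquad \nu=\lceil1/\varepsilon\rceil,\qquad \mathcal C=\{c_*,c_*+\varepsilon,c_*+2\varepsilon,\dots\}\cap[0,c_0+1].$$
A *tuning* is a pair $(\tau,\theta)$ with $\tau=c/L$ for some $c\in\mathcal C$, and $\theta\in\{\theta_c,\theta_c/2\}$, where $\theta_c=1-1/x_c\geq 1/2$.

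**Rough segmentation.** Start from $D=(0,n]$. If some interval $J\subset D$ satisfies $|J|\,\|\hat s_J-\hat s_D\|^2>L^2$, cut $D$ into two halves, up to rounding, and repeat on each half. The final intervals are the *cells*.

**Scores.** Let $\mathcal I$ be the set of intervals $I=(a,a+\ell]$ such that $a\ge K\ell$ and both endpoints are multiples of a common $2^j\ge\ell/K$, with $j\ge0$. Sparse families of this kind are used for scan statistics [15]. Put $I^-=(a-K\ell,a]$.

Given a tuning, let $\alpha=\ell(1-\theta)/\theta$ and define, coordinate by coordinate and for $1\le k\le\ell$,

$$
p=\hat s_{I^-}\wedge\tau,\qquad g^0_k=\frac{\sum_{1\le j<k}(X_{a+j}-p)}{\alpha+k},\qquad g_k=g_k^0\wedge(\tau-p),\qquad h_k=\frac{g_k}\tau\wedge\log\frac\tau p ,
$$

with $\log(\tau/0)=+\infty$. The score of $I$ is

$$
Z_I=\sum_{k=1}^{\ell}\left[h_k(Y_{a+k})-\langle p,e^{h_k}-1\rangle-\frac\varepsilon\tau\|g_k\|^2\right].
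$$

The tuning is *admissible* for $I$ if $\ell\,\|\hat s_{I^-}-p\|^2\le L^{-2}$.

This score is a sequential log-likelihood ratio in the manner of Robbins and Siegmund [12], built on the forecaster of Vovk, Azoury and Warmuth [3, 14]. A chi-square statistic would not do, because repeated letters make its tail too heavy on short intervals.

**Alarms.** A *pattern* consists of $j\le4$ disjoint intervals $I_1,\dots,I_j\in\mathcal I$, each with an admissible tuning, such that
$$|I_1|\ge\dots\ge|I_j|\qquad\text{and}\qquad \mathrm{dist}(I_i,I_k)\le4|I_i|\quad\text{for } i<k.$$
With the convention $I_0=(0,n]$, the pattern raises an *alarm* if

$$
\sum_{i=k+1}^jZ_{I_i}\ge(1+\varepsilon)\log\frac{|I_k|}{|I_j|}\qquad\text{for all }0\le k<j.\tag{2.2}
$$

Thresholds depending on the scale go back to [6]. The set $A$ of *anchors* consists of the endpoints of the cells and, for each alarm, the left endpoint of $I_j$.

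**Selection.** Let
$$
G_0=\{a\pm k2^j:\ a\in A,\ 0\le k\le2K^{2\nu+1},\ j\ge0\}\cap[0,n].
$$
Put $\ell_0=\lceil\sqrt L\rceil$. Round each point of $G_0$ down to the *base grid* $\{0,\ell_0,2\ell_0,\dots,(\lfloor n/\ell_0\rfloor-1)\ell_0,n\}$, and call $G$ the resulting set. Among the partitions with endpoints in $G$, we select

$$
\hat m\in\operatorname{argmin}\left\{\|X-\hat s_m\|^2+2|m|\right\}.\tag{2.3}
$$

We shall prove (2.1) for this partition with $1+C(c_0)\varepsilon$ in place of $1+o(1)$, for $\varepsilon$ small and $n\ge n_0(c_0,\varepsilon)$. Part 1 of the theorem follows by letting $c_0\to\infty$ and $C(c_0)\varepsilon\to0$ slowly enough with $n$.

## 3 Glossary

### 3.1 Concentration of a norm

**Theorem 3.1** (Talagrand [13]; see [11]). *Let $\xi_t$ be independent centered Euclidean vectors with $\|\xi_t\|\le b$. Put $S=\|\sum_t\xi_t\|$ and $\sigma^2=\sup_{\|v\|\le1}\sum_t\mathbb E\langle v,\xi_t\rangle^2$. For an absolute constant $C$ and all $y>0$,*
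$$
P(|S-\mathbb ES|\ge y)\le C\exp\left(-\frac{y^2}{C(\sigma^2+b\,\mathbb ES+by)}\right).
$$

We also use the bounded differences and Azuma–Hoeffding inequalities.

### 3.2 Hardy's inequality

For $\alpha\ge0$, the operator $\mathsf H$ defined on sequences of vectors by $(\mathsf Hw)_k=(\alpha+k)^{-1}\sum_{j<k}w_j$ has norm at most $2$ on $\ell^2$.

### 3.3 Dirichlet distributions

Let $\bar u$ be the uniform distribution on $d$ letters, and let $q$ follow the Dirichlet distribution $\mathcal D(\alpha)$ with all parameters equal to $\alpha/d$. Given $N\ge0$ letters drawn from $q$, the quadratic Bayes risk for estimating $q$ is
$$
\left(1-\frac1d\right)\frac{\alpha}{(\alpha+1)(\alpha+N)}.\tag{3.1}
$$
The Azuma–Hoeffding inequality, applied to Pólya's urn, gives
$$
P(|q(i)-1/d|>y)\le2e^{-2\alpha y^2}.\tag{3.2}
$$

## 4 Proofs of the evaluations on one segment

### 4.1 Proof of Proposition 2.1

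We have $\|s_t\|^2\le\tau$ and, for every $v\in\mathbb R^r$,
$$
\mathbb E\langle v,\xi_t\rangle^2\le\sum_is(t,i)v(i)^2\le\tau\|v\|^2.\tag{4.1}
$$
Part 1 follows from $\mathbb E\|\xi_t\|^2=1-\|s_t\|^2$.

Next,
$$\chi_J^2=\frac1{|J|}\sum_{t}\|\xi_t\|^2+\frac2{|J|}\sum_{t<t'}\langle\xi_t,\xi_{t'}\rangle.$$
The first term lies in $[1-2\tau,1+\tau]$. The second is a sum of orthogonal variables, and its variance is at most $2\tau$ by (4.1). This bounds $\mathbb E|\chi^2_J-1|$. Changing one letter changes $\chi_J$ by at most $\sqrt{2/|J|}$, and $\mathbb E\chi_J\le1$, which completes part 2.

Since $|\mathbb E\chi_J-1|\le4\sqrt\tau$, part 3 is Theorem 3.1 with $b=\sqrt2$, $\sigma^2\le\tau|J|$ and $\mathbb ES\le\sqrt{|J|}$.

Finally, the coordinates of $s_t-\bar s_J$ are at most $\tau$ in absolute value. The inequality $e^z\le1+z+z^2$ on $[-1,1]$ and (4.1) give $\mathbb Ee^{\pm\varepsilon\Lambda_J/\tau}\le e^{\varepsilon^2B_J/\tau}$. Part 4 follows by Markov's inequality. □

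### 4.2 Evaluation of the score

Until the end of Section 5.1, $C$ denotes constants depending only on $c_0$, $\varepsilon$ is small in terms of $c_0$, and $n$ is large in terms of both. We put $\mathcal F_a=\sigma(Y_1,\dots,Y_a)$ and $\psi(\theta)=-\log(1-\theta)-\theta$.

**Lemma 4.1.** *Let $I=(a,a+\ell]\in\mathcal I$ and let $(\tau,\theta)$ be a tuning. Define the $\mathcal F_a$-measurable variables*
$$\hat E_I=\ell\,\|\bar s_I-p\|^2,\qquad T_I=\sum_{t\in I}\|s_t-p\|^2=B_I+\hat E_I.$$

1. *For every $s$, we have $\mathbb E[e^{Z_I}\mid\mathcal F_a]\le\exp(T_I/(\varepsilon\tau))$.*
2. *If $\|s\|_\infty\le\tau$, there is a variable $\zeta_I\ge0$ with $\mathbb E\zeta_I\le\varepsilon$ such that*
$$2\tau Z_I\ge\theta\hat E_I-\psi(\theta)-C\varepsilon(1+T_I)-\zeta_I.$$

*Proof.* We work conditionally on $\mathcal F_a$ and put $w_k=s_{a+k}-p$. Both $p$ and $p+g_k$ belong to $[0,\tau]^r$, so $|h_k|\le|g_k|/\tau\le1$ in each coordinate.

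For part 1, we have $\mathbb E[e^{h_k(Y_{a+k})}\mid\mathcal F_{a+k-1}]\le\exp\langle s_{a+k},e^{h_k}-1\rangle$ and
$$
\langle w_k,e^{h_k}-1\rangle\le\frac2\tau\|w_k\|\,\|g_k\|\le\frac\varepsilon\tau\|g_k\|^2+\frac{\|w_k\|^2}{\varepsilon\tau}.
$$
Successive conditioning gives the bound.

For part 2, we start with a scalar inequality. Let $p,q\in[0,\tau]$, $\gamma\in\mathbb R$ and $h=\gamma\wedge\log(\tau/p)$. Then
$$
qh-p(e^h-1)\ \ge\ h(q-p)-\frac{\tau h^2}2\ \ge\ \gamma(q-p)-\frac{\tau\gamma^2}2.\tag{4.2}
$$
The first step is Taylor's formula, since $pe^y\le\tau$ for $y$ between $0$ and $h$. For the second, if $h\ne\gamma$ then $\gamma>h=\log(\tau/p)\ge(q-p)/\tau$, and $y\mapsto y(q-p)-\tau y^2/2$ decreases beyond $(q-p)/\tau$.

Sum (4.2) over the letters. Truncation increases neither $\|g_k^0\|$ nor $\|w_k-g_k^0\|$, so
$$
2\tau Z_I\ge M+\sum_k\left(\|w_k\|^2-\|w_k-g^0_k\|^2-2\varepsilon\|g_k^0\|^2\right),\qquad M=2\tau\sum_k\langle h_k,\xi_{a+k}\rangle.\tag{4.3}
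$$
Write $g^0=\bar g+\eta$, where $\bar g=\mathsf Hw$ and $\eta=\mathsf H(\xi_{a+\cdot})$. We control three terms.

- *The deterministic term.* Let $S_k=\sum_{j\le k}w_j$. Since $\|w_k\|^2\le2\tau$,
$$
\frac{\|S_k\|^2}{\alpha+k}-\frac{\|S_{k-1}\|^2}{\alpha+k-1}\le2\langle\bar g_k,w_k\rangle-\|\bar g_k\|^2+\frac{2\tau}{\alpha+k}.
$$
Summing over $k$ gives $\sum_k(\|w_k\|^2-\|w_k-\bar g_k\|^2)\ge\theta\hat E_I-C\tau$.

- *The quadratic term.* We have
$$V:=\sum_k\|\eta_k\|^2=\sum_{k\ge2}\frac{k-1}{(\alpha+k)^2}\,\chi^2_{(a,a+k-1]}.$$
The weights add up to at most $\int_0^\ell y(\alpha+y)^{-2}dy=\psi(\theta)$. By Proposition 2.1, $\mathbb EV\le\psi(\theta)$ and $\mathbb E(V-\psi(\theta))_+\le C\sqrt\tau$.

- *The centered terms.* Let $M'=2\langle w-\bar g,\eta\rangle$. By (4.1) and Hardy's inequality for $\mathsf H$ and its adjoint,
$$\mathbb EM'^2\le C\tau T_I,\qquad \mathbb EM^2\le4\tau\,\mathbb E\sum_k\|g^0_k\|^2\le C\tau(1+T_I).$$
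Hence $\mathbb E\big(|M+M'|-\varepsilon(1+T_I)\big)_+\le C\tau/\varepsilon$.

As $\sum_k\|g_k^0\|^2\le8T_I+2V$, inequality (4.3) becomes
$$2\tau Z_I\ge\theta\hat E_I-C\tau-16\varepsilon T_I-(1+4\varepsilon)V+M+M'.$$
The claim follows because $\tau\to0$. □

## 5 Proofs of the risk bounds

### 5.1 Upper bound

Let $c$ be the smallest element of $\mathcal C$ such that $\|s\|_\infty\le c/L$. Put $\tau=c/L$ and $\kappa=x_c/2$, so that $1\le\kappa\le\kappa(\|s\|_\infty L)+2\varepsilon$. Fix $m\in\mathcal M_n$ and write $F=F(m)$. The notation $a\preceq b$ means $a\le L^\beta b$ for some $\beta$ depending only on $c_0$ and $\varepsilon$.

Let $\Delta_J=|\chi_J^2-1|+(|\Lambda_J|-\varepsilon B_J)_+$. Let $\Omega$ be the event that $\chi_J^2\le6L$ and $\Delta_J\le7L$ for all intervals $J$. Proposition 2.1 gives $P(\Omega^c)\le n^{-2}$. Since the loss is at most $2n$, the contribution of $\Omega^c$ is negligible.

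On $\Omega$, the triangle inequality shows that each interval $D$ cut by the rough segmentation has $B_D\ge1$, and that
$$
|J|\,\|\bar s_J-\bar s_D\|^2\le4L^2\qquad\text{for every cell $D$ and every interval }J\subset D.\tag{5.1}
$$

#### 5.1.1 The collection is almost deterministic

**Lemma 5.1.** *There is a deterministic subset $G^*$ of the base grid such that $|G^*|\preceq F$ and $\mathbb E\big[|G\setminus G^*|\,\mathbb 1_\Omega\big]\le F/L^2$.*

*Proof.* If an interval $U$ lies within a segment of $m$, then $B_U\le\sum_{t\in U}\|s_t-\bar s_m(t)\|^2$. So at each depth of the halving tree, at most $F$ intervals have $B_D\ge1$. On $\Omega$, the endpoints of the cells therefore belong to a deterministic set $A_1$ with $|A_1|\preceq F$.

By the definition of $\mathcal I$, an interval of length $w$ meets at most
$$
CK^2(1+w/\ell)\tag{5.2}
$$
elements of $\mathcal I$ with length in $[\ell,2\ell)$.

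Call $I\in\mathcal I$ *quiet* if $B_{I^-\cup I}\le L^{-2}$, and *active* otherwise. We also declare $I_0$ active. By (5.2), each site belongs to $\preceq1$ of the intervals $I^-\cup I$. The observation at the start of the proof then shows that there are $\preceq F$ active intervals.

Let $I$ be quiet, let $(\tau',\theta')$ be an admissible tuning, and put $U=I^-\cup I$. Decompose $s_t-p$ through $\bar s_U$, $\bar s_{I^-}$ and $\hat s_{I^-}$. On $\Omega$ this gives
$$T_I\le4\left(2B_U+6L/K+L^{-2}\right)\le\varepsilon\tau'.$$
Now fix at most four disjoint quiet intervals with their tunings. Conditioning from right to left and using Lemma 4.1, the product of the variables $e^{Z_I}\mathbb 1\{T_I\le\varepsilon\tau'\}$ has expectation at most $e^4$. Hence
$$
P\left(\Omega,\ \text{the tunings are admissible},\ \textstyle\sum Z_I\ge y\right)\le e^{4-y}.\tag{5.3}
$$

Let $Q\geq 1$. Let $A_2$ be the set of left endpoints of those $I\in\mathcal I$ for which some active $I'$ satisfies $|I'|/Q\le|I|\le|I'|$ and $\mathrm{dist}(I,I')\le4|I'|$. By (5.2), $|A_2|\preceq QF$.

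Consider an alarm whose anchor is not in $A_2$, and let $k\ge0$ be its last active index. Then $k<j$ and $|I_k|>Q|I_j|$. Given $I_k$, and the lengths of $I_{k+1},\dots,I_j$ up to a factor $2$, there are $\preceq|I_k|/|I_j|$ choices for $I_j$. Given $I_j$, there are $\preceq1$ choices for the intervals of intermediate index and for the tunings. By (5.3), each choice is admissible and satisfies the $k$-th inequality of (2.2) on $\Omega$ with probability at most $e^4(|I_k|/|I_j|)^{-1-\varepsilon}$. Therefore
$$\mathbb E\big[|A\setminus(A_1\cup A_2)|\,\mathbb 1_\Omega\big]\preceq FQ^{-\varepsilon},$$
with an exponent that does not depend on $Q$.

Each anchor generates $\preceq1$ points of $G$. It remains to take for $Q$ a large power of $L$, and for $G^*$ the set generated by $A_1\cup A_2$. □

#### 5.1.2 The collection contains a good partition

**Lemma 5.2.** *Let $F_G$ be the minimum of $F(m')$ over the partitions $m'$ with endpoints in $G$. Then*
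$$\mathbb E[F_G\mathbb 1_\Omega]\le\|s-\bar s_m\|^2+\kappa|m|+C\varepsilon F.$$

*Proof.* We work on $\Omega$. Let $\delta(b)$ be the distance from $b$ to $A$. For $J=(a,b]\in m$, let $\omega(J)=\min_{a\le t\le b}\delta(t)/|J|$. By the pigeonhole principle, there is $W\in\{K^2,K^4,\dots,K^{2\nu}\}$ such that at most $\varepsilon|m|$ segments satisfy $W\le\omega(J)<WK^2$.

A segment is *hidden* if $\omega(J)\ge W$, and *visible* otherwise. The first and last segments are visible. A *run* is a maximal sequence of consecutive hidden segments. Each run lies inside one cell.

Let $v$ be the function equal to $\bar s_D$ on each cell $D$. For a hidden $J\subset D$, put $E_J=|J|\,\|\bar s_J-\bar s_D\|^2$.

*Step 1: the score of a hidden segment.* Let $J^\circ\subset J$ be obtained by rounding the endpoints of $J$ inwards to multiples of the smallest power of two that is at least $\max(1,|J|/K)$. This removes at most $2|J|/K$ sites at each end.

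If $J$ is hidden, then $I=J^\circ$ belongs to $\mathcal I$, and $I^-$ lies in the same cell $D$. The tunings $(\tau,\theta_c)$ and $(\tau,\theta_c/2)$ are admissible for $I$, since $\|\hat s_{I^-}-p\|\le\|\hat s_{I^-}-\bar s_{I^-}\|$.

Apply (5.1) to the two removed pieces and to $I^-$, and use $\|p-\bar s_D\|\le\|\hat s_{I^-}-\bar s_D\|$. This gives $\hat E_I^{1/2}\ge E_J^{1/2}-CL/\sqrt K$. As $E_J\le4L^2$, we get $\hat E_I\ge E_J-C/L$. Lemma 4.1 yields, for both values of $\theta$,
$$
2\tau Z_{J^\circ}\ge(1-C\varepsilon)\,\theta E_J-\psi(\theta)-C\rho_J,\qquad\rho_J=\varepsilon(1+B_J)+\zeta_J'.\tag{5.4}
$$
Here $\zeta'_J$ is the sum of the variables $\zeta_{J^\circ}$ for the two tunings, or $0$ if $J^\circ\notin\mathcal I$. The intervals $J^\circ$ are deterministic, so $\mathbb E\sum_{J\in m}\rho_J\le3\varepsilon F$.

*Step 2: the cost of a run.* We claim that every run $J_1,\dots,J_k$ satisfies
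$$
1+\sum_{i=1}^kE_{J_i}\le(k+1)\kappa+C\sum_{i=1}^k\rho_{J_i}.\tag{5.5}
$$
Add two fictitious segments $J_0$ and $J_{k+1}$ of infinite length, with $E_{J_0}=E_{J_{k+1}}=1$. Break ties between lengths in any fixed way. Two consecutive local maxima of the length are at least two steps apart, and between them the lengths decrease and then increase.

Cut each such stretch into groups of two or three steps, consecutive groups sharing their end segment. A group thus has two end segments and $e\in\{1,2\}$ inner segments. Give weight $w_J=1/2$ to the former and $w_J=1$ to the latter. Summed over all groups, $\sum w_JE_J$ gives the left side of (5.5), and $e+1$ gives $k+1$.

Fix a group, and give each of its true segments the tuning $(\tau,w_J\theta_c)$. Within the group, a segment lying between two others is no longer than the longer of these two. So the intervals $J^\circ$, sorted by decreasing length, form a pattern $I_1,\dots,I_j$.

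The total score of this pattern is less than $(1+\varepsilon)L$. Otherwise there would be a first $j'\geq1$ with
$$\sum_{i\le j'}Z_{I_i}\ge(1+\varepsilon)\log(n/|I_{j'}|).$$
By subtraction, $I_1,\dots,I_{j'}$ would satisfy (2.2). Its anchor would give $\omega(J)=0$ for a hidden segment $J$, which is impossible.

We now sum (5.4) over the true segments of the group, and use $2\tau L=2c$. Since $\psi(\theta_c/2)\le\theta_c/2$, each end segment, true or fictitious, contributes at most $\theta_c/2$ to the right side of
$$
\theta_c\sum w_JE_J\le2c+e\,\psi(\theta_c)+\theta_c+C\sum\rho_J .
$$
The definitions of $x_c$ and $\theta_c$ give
$$2c+\psi(\theta_c)+\theta_c=x_c-1=2\kappa\theta_c,\qquad \psi(\theta_c)\le\frac{\theta_c^2}{2(1-\theta_c)}\le\kappa\theta_c.$$
Thus $\sum w_JE_J\le(e+1)\kappa+C\sum\rho_J$, and (5.5) follows.

Let $u$ be equal to $\bar s_m$ on the visible segments and to $v$ on the runs. Let $N_{\rm vis}$ be the number of visible segments. Each run is followed by a visible segment and $\kappa\ge1$, so (5.5) implies
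$$
\|s-u\|^2+N_{\rm vis}=\|s-\bar s_m\|^2+\sum_{J\text{ hidden}}E_J+N_{\rm vis}\le\|s-\bar s_m\|^2+\kappa|m|+C\sum_{J\in m}\rho_J.\tag{5.6}
$$

*Step 3: moving the endpoints.* Call a run *thin* if it has at most $K$ segments, all with $\omega(J)\ge WK^2$. At most $(\varepsilon+1/K)|m|$ runs are not thin. A thin run $(a,b]$ satisfies $b-a\le(\delta(b)+b-a)/(WK)$, hence $b-a\le2\delta(b)/(WK)$.

Collapse each thin run onto its left endpoint. Then round all endpoints of visible segments down to $G_0$. By the construction of $G_0$, this rounding moves a point $b$ by at most $\delta(b)/K^{2\nu+1}$. Both operations preserve the order. Together they move each endpoint $b$ by at most $4\delta(b)/(WK)$, so that it stays in its cell.

Let $J'$ be the image of a visible segment $J$, and put
$$
u'=v+\sum_{J\text{ visible}}(\bar s_J-v)\mathbb 1_{J'}.
$$
This function has at most $N_{\rm vis}+2\varepsilon|m|$ constant pieces. The function $u$ is given by the same formula with $J$ in place of $J'$. Hence
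$$
\|u-u'\|^2\le2\sum_{J\text{ visible}}\ \sum_{t\in J\triangle J'}\|\bar s_J-v(t)\|^2.
$$

Let $b$ be an endpoint of a visible $J$ with $\delta(b)>0$, and let $D$ be its cell. Since $\delta(b)\le2W|J|$, the interval $J\cap D$ has length at least $\delta(b)/(2W)$. Applying (5.1) to it gives
$$\frac{\delta(b)}{2W}\|\bar s_J-\bar s_D\|^2\le2B_J+8L^2.$$
It follows that $\|u-u'\|^2\le CL^2F/K$.

Finally, round the endpoints down to the base grid. This changes $u'$ on at most $2\ell_0|m|$ sites, each time by a vector of squared norm at most $2\tau$. We obtain a function $u''$ with change-points in $G$ and $\|u-u''\|^2\le CF/\sqrt L$. We conclude from (5.6) and
$$\|s-u''\|^2\le(1+\varepsilon)\|s-u\|^2+\frac2\varepsilon\|u-u''\|^2.\qquad\square$$

#### 5.1.3 End of the proof

Choose $\beta$ such that $|G^*|\le L^\beta F$. An interval with endpoints in $G^*$ is *short* if it contains at most $L^{\beta+2}$ points of $G^*$. There are $\preceq F$ short intervals, and each has length at least $\sqrt L$. By parts 3 and 4 of Proposition 2.1, each satisfies $\Delta_J>\varepsilon$ with probability smaller than any fixed power of $1/L$.

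In a partition with endpoints in $G$, at most $F/L^2+2|G\setminus G^*|$ segments are not short. Let $N^*$ be this quantity plus the number of short intervals with $\Delta_J>\varepsilon$. Lemma 5.1 gives $\mathbb E[N^*\mathbb 1_\Omega]\le CF/L^2$. On $\Omega$, every partition $m'$ with endpoints in $G$ satisfies
$$
\sum_{J\in m'}\Delta_J\le\varepsilon|m'|+7LN^*.
$$
Moreover,
$$
\begin{aligned}
\|X-\hat s_{m'}\|^2+2|m'|-\|\xi\|^2&=F(m')+\sum_{J\in m'}(1-\chi_J^2+2\Lambda_J),\\
\|s-\hat s_{m'}\|^2&=F(m')+\sum_{J\in m'}(\chi_J^2-1).
\end{aligned}
$$
Both right sides are within $2\varepsilon F(m')+14LN^*$ of $F(m')$. By (2.3), we get on $\Omega$
$$\|s-\hat s_{\hat m}\|^2\le(1+C\varepsilon)F_G+CLN^*.$$
Taking expectations and using Lemma 5.2 proves part 1 of Theorem 2.2. With part 1 of Proposition 2.1, it also gives $\limsup\Pi(n,r_n,\tau_n)\le\kappa(c)$ in part 2. □

### 5.2 Lower bound

We now work under the assumptions of part 2 of the theorem. We use only $d=\lceil1+1/\tau_n\rceil\le r_n$ letters. Then $d\sim L/c$ and $\tau_n-1/d\ge\tau_n^2/2$.

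Fix an integer $k\ge0$ and numbers $H_0>0$ and $0<H<x_c-1$. Choose $\beta>0$ such that
$$
H-\log(1+H)<2c(1-3\beta).\tag{5.7}
$$

**The prior.** Cut $(0,n]$ into $k+1$ blocks of length $\sim n/(k+1)$, separated by $k$ windows. Each window consists of $N=\lfloor n^{1-2\beta}\rfloor$ slots of length $\ell=\lfloor n^\beta\rfloor$. Draw independently:

- for each block, a level with distribution $\mathcal D(\alpha_0)$, where $\alpha_0=n/((k+1)H_0)$;
- for each window, a uniform slot $b$ and a level $q$ with distribution $\mathcal D(\alpha)$, where $\alpha=\ell/H$.

The function $s$ equals $q$ on the chosen slot. The level of each block extends up to the chosen slots on either side of it. Then $s$ has $2k+1$ pieces, so $\inf_mR(s,\hat s_m)\le2k+1$.

By (3.2), $P(\|s\|_\infty>\tau_n)=o(1/n)$. Estimators may be projected on the set of probability vectors, so that their loss is at most $2n$. It is therefore enough to bound the Bayes risk from below. We do so separately on each block and each window.

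**Risk on a block.** Reveal all parameters except the level of this block. This level governs $(1+o(1))\,n/(k+1)$ observations. By (3.1), the Bayes risk on the block is at least $H_0/(1+H_0)-o(1)$.

**Risk on a window.** Reveal all parameters except $(b,q)$, and let $\mathcal G$ be generated by them and by the data. Let $f$ be equal to $q-\bar u$ on the slot $b$ and to $0$ elsewhere. On the window,
$$\mathbb E\|s-\bar u-f\|^2\le 2N\ell/\alpha_0\to0,$$
so it suffices to consider the estimation of $f$.

Write $q$ as a normalized vector of independent gamma variables. Since $d\to\infty$ and $\alpha/d\to\infty$, the law of large numbers gives $\|f\|^2\to H$ in probability. The expectations also converge, by (3.1), so the convergence holds in $L^1$.

Let $\pi_b$ be the posterior probability of the true slot. The slots are disjoint, so the Cauchy–Schwarz inequality gives
$$\mathbb E\|\mathbb E[f\mid\mathcal G]\|^2\le\mathbb E\big[\pi_b\|f\|^2\big].$$
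The Bayes risk for $f$ thus tends to $H$ as soon as $\pi_b\to0$ in probability, which we now check.

Let $\mathcal L_b$ be the likelihood ratio of the letters of the window, given the slot $b$, with respect to uniform letters. Let $\bar{\mathcal L}$ be its average over the slots. Then $\pi_b=\mathcal L_b/(N\bar{\mathcal L})$. As $\bar{\mathcal L}$ is the likelihood ratio of the marginal distribution, $P(\bar{\mathcal L}\le n^{-\beta/2})\le n^{-\beta/2}$.

Factor $\mathcal L_b=\mathcal L'\mathcal L''$, where $\mathcal L'$ involves the letters of the true slot and $\mathcal L''$ the other letters of the window. Given the parameters, $\mathcal L''$ has expectation $\prod_t(1+d\|s_t-\bar u\|^2)$, the product being over those other sites. This tends to $1$ in probability because $dN\ell/\alpha_0\to0$. Hence $\mathcal L''=O_P(1)$.

Let $n_i$ be the counts in the true slot, and put $\hat q(i)=(\alpha/d+n_i)/(\alpha+\ell)$. We have
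$$\mathcal L'=d^\ell\,\frac{\Gamma(\alpha)}{\Gamma(\alpha+\ell)}\prod_{i=1}^d\frac{\Gamma(\alpha/d+n_i)}{\Gamma(\alpha/d)},$$
and Stirling's formula gives
$$
\log\mathcal L'=(\alpha+\ell)\sum_i\hat q(i)\log(d\hat q(i))-\frac12\sum_i\log(d\hat q(i))-\frac{d-1}2\log(1+H)+O(d^2/\alpha).
$$
By Proposition 2.1 and (4.1), $\ell\sum_i(n_i/\ell-1/d)^2\to1+H$ in probability. Therefore $(\alpha+\ell)\|\hat q-\bar u\|^2\to H$ and $\max_i|d\hat q(i)-1|\to0$ in probability. A Taylor expansion now gives
$$
\log\mathcal L'=\frac d2\big(H-\log(1+H)+o_P(1)\big).
$$
By (5.7), $\mathcal L'\le n^{1-3\beta}$ with probability tending to one. Thus $\pi_b=O_P(n^{-\beta/2})$, as required.

**Summing up.** We have shown that
$$
\liminf_{n\to\infty}\Pi(n,r_n,\tau_n)\ge\frac{(k+1)H_0/(1+H_0)+kH}{2k+1}.
$$
Let $H_0\to\infty$ and $H\to x_c-1$. The choice $k=0$ gives the bound $1$, and $k\to\infty$ gives $x_c/2$. This completes the proof of Theorem 2.2. □

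### 5.3 Proof of Proposition 2.4

Keep $d$ as above and put $\lambda=\lfloor L/(2\log d)\rfloor$. When only these $d$ letters are used, $\tilde m$ maximizes $\|\hat s_m-\bar u\|^2-\mathrm{pen}_n(|m|)$.

Suppose first that $\mathrm{pen}_n(3)-\mathrm{pen}_n(1)\le\lambda/4$, and take $s=\bar u$. Since $d^{-\lambda}\ge n^{-1/2}$, some $\lambda$ consecutive letters coincide with probability tending to one. Isolating them gives a partition with at most three segments and $\|\hat s_m-\bar u\|^2\ge\lambda/2$. The loss of $\tilde m$ is then at least $\lambda/4$.

In the opposite case, take $s=\bar u$ except on a central interval of length $\lfloor\sqrt n\rfloor$, on which $s$ is constant with $\|s-\bar u\|^2=\lambda/100$. This $s$ satisfies $\|s\|_\infty\le\tau_n$ for $n$ large.

- If $|\tilde m|\le2$, each segment meeting the central interval has length at least $n/3$. The loss is then at least $(1-3n^{-1/2})\lambda/100$.
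- If $|\tilde m|\ge3$, then $\|\hat s_{\tilde m}-\bar u\|^2\ge\lambda/4$. The loss is then at least $(1/2-1/10)^2\lambda$.

For both choices of $s$, the ideal risk is at most $3$. □

## 6 Conclusion

When the letters are rare enough, the price of an unknown partition is governed by $\|s\|_\infty\log n$ rather than by $\log n$, and it vanishes exactly up to $(1-\log2)/2$. The statement is asymptotic and does not cover a fixed alphabet such as the four nucleotides. The powers of $\log n$ in Section 2.3.2 were chosen to simplify the proofs, and would have to be reduced before any practical use.
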